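# Required Number of Iterations for Orthogonal Least Squares on Vandermonde Matrices without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iteration bounds for orthogonal least squares (OLS) usually assume the restricted isometry property (RIP) and treat OLS as a weak form of orthogonal matching pursuit (OMP). We study the opposite regime: Vandermonde matrices with a dense set of complex frequencies, whose columns may be arbitrarily close to parallel. Let $\mathbf y=\mathbf f+\mathbf v$, where $\mathbf f$ is any sum of $K$ complex exponentials and $\mathbf v$ is noise. We prove that the residual of unmodified OLS satisfies $\|\mathbf r\|_2^2\le\|\mathbf v\|_2^2+\varepsilon^2\|\mathbf y\|_2^2$ after $O(K\log^3(2/\varepsilon))$ iterations. No separation of the frequencies and no bound on the coefficients is assumed, and the constant does not depend on the size of the matrix. On the same matrices OMP can require $\varepsilon^{-c}$ iterations already for $K=2$. The bound for OLS is optimal up to the power of the logarithm, and it persists under compressive measurements.

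*Mathematics subject classification:* 94A12, 41A20, 65F22.

*Key words:* Sparse signal recovery, Orthogonal least squares (OLS), Vandermonde matrix, Coherent dictionary, Exponential sums.

## 1. Introduction

Sparse recovery seeks a signal $\mathbf f$, made up of $K$ elementary waveforms, from data

$$\mathbf y=\mathbf f+\mathbf v\in\mathbb C^m, \tag{1.1}$$

where $\mathbf v$ is unknown noise. In spectral analysis, array processing and system identification the waveforms are exponentials:

$$\mathbf f=\sum_{i=1}^K x_i\varphi(z_i),\qquad \varphi(z)=(1,z,\dots,z^{m-1})^{\mathsf T},\qquad x_i,z_i\in\mathbb C. \tag{1.2}$$

We call the $z_i$ frequencies and write $\Sigma_K$ for the set of signals (1.2). Orthogonal least squares (OLS) [1] fits such a signal greedily. It repeatedly adds the candidate frequency that gives the smallest least squares error.

Let $Z\subset\mathbb C$ be a set of $n$ candidate frequencies, and let $\mathbf\Phi\in\mathbb C^{m\times n}$ have columns $\varphi(z)$, $z\in Z$. For finite $S\subset\mathbb C$, let $\mathbf P_S^\perp$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{\varphi(z):z\in S\}$. Inner products are linear in the first argument. The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

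> **Algorithm 1.1.** The OLS algorithm
>
> **Input:** $\mathbf\Phi$, $\mathbf y$, and a number of iterations $k\le m$.
>
> **Initialization:** $S^0=\emptyset$, $\mathbf r^0=\mathbf y$.
>
> **For** $\ell=0,\dots,k-1$:
> 1. Choose $s^{\ell+1}\in\arg\min_{z\in Z\setminus S^\ell}\|\mathbf P^\perp_{S^\ell\cup\{z\}}\mathbf y\|_2$, breaking ties arbitrarily.
> 2. Set $S^{\ell+1}=S^\ell\cup\{s^{\ell+1}\}$ and $\mathbf r^{\ell+1}=\mathbf P^\perp_{S^{\ell+1}}\mathbf y$.
>
> **Output:** $S^k$ and the least squares coefficient vector $\mathbf x^k$ supported on $S^k$.

Most bounds on the required number of iterations rest on the following condition.

**Definition 1.1** ([2]). *A matrix $\mathbf\Phi$ satisfies the RIP of order $K$ with constant $\delta<1$ if $\big|\|\mathbf{\Phi x}\|_2^2-\|\mathbf x\|_2^2\big|\le\delta\|\mathbf x\|_2^2$ for all $K$-sparse $\mathbf x$.*

Under the RIP, $O(K)$ iterations suffice for orthogonal matching pursuit (OMP) [3, 4] and for OLS [5]. Li, Zhang, Wen and Li [6] reduced the number for OLS to $\lceil 2.8K\rceil$ when $\delta$ is small. The proofs in [5, 6] show that the choice made by OLS is almost as good as the choice made by OMP. They therefore cannot explain why one should pay the extra cost of OLS. Soussen *et al.* [7] gave theoretical and numerical evidence that its advantage lies with correlated columns.

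Vandermonde matrices are a basic example of such correlation. Guarantees for variants of OMP on these matrices require separated frequencies [8, 9]. For $m=\infty$ and frequencies in the unit disc, OLS is known as adaptive Fourier decomposition, and the standard estimate is $O(k^{-1/2})$ under an $\ell_1$ bound on the coefficients [10]. Separation can be avoided by algorithms designed for that purpose, such as Fourier-sparse interpolation [11, 12] and adaptive filtering by convex programming [13]. We know of no comparable guarantee for OLS.

In this paper we prove that OLS needs only $O(K\log^3(2/\varepsilon))$ iterations to reach the noise level, up to a relative error $\varepsilon$, for every signal in $\Sigma_K$. We also show that OMP has no such property.

Section 2 states the results, Section 3 proves the main theorem, and Section 4 concludes. The remaining proofs and the technical estimates are in Appendices A–D.

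## 2. Sparse Recovery with OLS

We first recall the form of the selection rule that we use.

**Lemma 2.1** ([5]; see also [6, Lemmas 2.1 and C.1]). *The residuals of OLS satisfy*

$$\|\mathbf r^\ell\|_2^2-\|\mathbf r^{\ell+1}\|_2^2=\max_{z\in Z\setminus S^\ell}\frac{|\langle\varphi(z),\mathbf r^\ell\rangle|^2}{\|\mathbf P^\perp_{S^\ell}\varphi(z)\|_2^2}. \tag{2.1}$$

OMP maximizes the same quotient with $\|\varphi(z)\|_2^2$ in the denominator. Under the RIP the two denominators are comparable. Here their ratio can be arbitrarily small.

Our only assumption is that there are enough candidate frequencies. Put

$$\rho(z)=\max\{1/m,\ |1-|z||\},$$

and let $c_0\le1/10$ be the absolute constant of Lemma C.1.

**Definition 2.1.** *A finite set $Z\subset\mathbb C$ is $k$-dense if, for every $|z_0|\le2$, the disc $|z-z_0|\le c_0\rho(z_0)$ contains at least $k$ points of $Z$.*

Since $\rho$ is 1-Lipschitz and the integral of $\rho^{-2}$ over $|z|\le3$ is $O(m)$, there are $k$-dense sets with $O(mk)$ points. Every finite superset of a $k$-dense set is $k$-dense, so arbitrarily coherent columns are allowed.

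**Theorem 2.1.** *Let $Z$ be $k$-dense, where $k\le m$. Let $\mathbf y=\mathbf f+\mathbf v$ with $\mathbf f\in\Sigma_K$ and $K\ge1$. Then, for $0\le k_0\le k$, the residuals of OLS satisfy*

$$\|\mathbf r^k\|_2^2\le\|\mathbf v\|_2^2+\exp\Big(-c\Big[\big(1+\tfrac kK\big)^{1/3}-\big(1+\tfrac{k_0}K\big)^{1/3}\Big]\Big)\|\mathbf r^{k_0}\|_2^2. \tag{2.2}$$

*Proof.* See Section 3. □

The frequencies of $\mathbf f$ need not belong to $Z$. Taking $k_0=0$ and using $\mathbf f-\mathbf{\Phi x}^k=\mathbf r^k-\mathbf v$ gives the iteration bound.

**Corollary 2.1.** *In the setting of Theorem 2.1, if $0<\varepsilon<1$ and $k\ge CK\log^3(2/\varepsilon)$, then*

$$\|\mathbf r^k\|_2^2\le\|\mathbf v\|_2^2+\varepsilon^2\|\mathbf y\|_2^2,\qquad \|\mathbf f-\mathbf{\Phi x}^k\|_2\le2\|\mathbf v\|_2+\varepsilon\|\mathbf y\|_2.$$

OLS also attains every algebraic rate of best approximation, with no logarithmic loss.

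**Corollary 2.2.** *Let $Z$ be $k$-dense, $1\le k\le m$, and $s>0$. If $\|\mathbf y\|_2\le1$ and $\operatorname{dist}(\mathbf y,\Sigma_K)\le K^{-s}$ for all $K\ge1$, then $\|\mathbf r^k\|_2\le C_sk^{-s}$, where $C_s$ depends only on $s$.*

*Proof.* See Appendix A. □

**Remark 2.1.** The bound of [6] does not involve $\varepsilon$, but it needs a small RIP constant. Corollary 2.1 involves no condition number at all. It concerns the signal rather than its coefficients, which cannot be recovered stably when frequencies nearly coincide.

**Remark 2.2.** Chen, Kane, Price and Song [11] obtain an error bound of the same form for undamped signals on an interval, using $\operatorname{poly}(K,\log(1/\varepsilon))$ output frequencies. Their algorithm runs in sublinear time, which OLS does not. In Corollary 2.1 the number of output frequencies is linear in $K$, and arbitrary damping is allowed.

**Remark 2.3.** The grid is not essential. Suppose each step selects a point of $\mathbb C\setminus S^\ell$ attaining a fraction $\tau$ of the supremum of the quotient in (2.1). Then the same proof gives (2.2) with $c\tau$ in place of $c$.

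Next suppose that only compressive measurements are available. We use the RIP adapted to a dictionary [14], which does not restrict the coherence of $\mathbf\Phi$.

**Theorem 2.2.** *Let $Z$ be $k$-dense, $k\le m$, and $\mathbf y=\mathbf{Af}+\mathbf v$, with $\mathbf f$ as in (1.2). Suppose that $\delta<1$ and*

$$(1-\delta)\|\mathbf u\|_2^2\le\|\mathbf{Au}\|_2^2\le(1+\delta)\|\mathbf u\|_2^2 \tag{2.3}$$

*for every combination $\mathbf u$ of at most $K+k$ vectors $\varphi(z)$ with $z\in Z\cup\{z_1,\dots,z_K\}$. Put $\kappa=(1+\delta)/(1-\delta)$. If $0<\varepsilon<1$ and $k\ge C\kappa^3K\log^3(2/\varepsilon)$, then OLS applied to $\mathbf{A\Phi}$ and $\mathbf y$ gives*

$$\|\mathbf f-\mathbf{\Phi x}^k\|_2\le(1-\delta)^{-1/2}\big(2\|\mathbf v\|_2+\varepsilon\|\mathbf y\|_2\big).$$

*Proof.* See Appendix A. □

**Remark 2.4.** A scaled Gaussian matrix with $O(\delta^{-2}(K+k)\log(n+K))$ rows satisfies (2.3) with high probability [14]. Signal space CoSaMP [15] works under the same type of condition, but assumes access to near-optimal sparse projections. Theorem 2.2 needs no such oracle.

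Finally, we give two lower bounds.

**Theorem 2.3.**

*(i) There is an absolute constant $\lambda_0\in(0,1/8]$ with the following property. Let $k\ge2$, $m>48k^3$, and $\mathbf y=\varphi(0)+\varphi(\lambda_0)$. For every 1-dense $Z$, even one containing $0$ and $\lambda_0$, the residual of OMP after $k$ iterations has norm at least $k^{-C}\|\mathbf y\|_2$.*

*(ii) Let $1\le K\le k$ and $m>48Kk^3$. There are a $k$-dense set $Z$ and a nonzero $\mathbf f\in\Sigma_K$ such that $\|\mathbf f-\mathbf{\Phi u}\|_2\ge K^{-3/2}e^{-Ck/K}\|\mathbf f\|_2$ for every $k$-sparse $\mathbf u$.*

*Proof.* See Appendix A. □

**Remark 2.5.** For large $m$, OMP needs at least $\varepsilon^{-c}$ iterations on the signal in (i), whereas OLS needs $O(\log^3(2/\varepsilon))$. This gap is due entirely to the denominator in (2.1). Part (ii) uses off-grid frequencies. It shows that, for $\varepsilon\le K^{-2}$, the count in Corollary 2.1 cannot be reduced below order $K\log(1/\varepsilon)$.

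## 3. Proof of Theorem 2.1

*Proof.* We show that, whichever $\ell$ frequencies have been selected, the next iteration removes a fraction at least $cK^{-1/3}(K+\ell)^{-2/3}$ of the residual power above the noise level.

**Step 1: coordinates for the projected columns.** Fix $S\subset\mathbb C$ with $|S|=\ell<m$. Put $d=m-\ell$ and $Q(z)=\prod_{s\in S}(z-s)$. Let $\mathbb T$ be the unit circle, with arc length normalized so that $|\mathbb T|=1$. Norms of polynomials are taken in $L^2(\mathbb T)$.

For $\mathbf u\in\mathbb C^m$ and $F(z)=\sum_{t<m}F_tz^t$, put $[\mathbf u,F]=\sum_tu_tF_t$. Then $[\varphi(z),F]=F(z)$. Hence $\|\mathbf P_S^\perp\mathbf u\|_2$ is the norm of the functional $[\mathbf u,\cdot]$ on

$$H=\{Qp:\deg p<d\}.$$

We use the Szegő quadrature theorem [16]: for a finite positive measure on $\mathbb T$ with infinite support, there are $d$ distinct points of $\mathbb T$ and positive weights that integrate $\zeta^t$ exactly for all $|t|<d$. Apply it to the measure with density $|Q|^2$, and call the resulting points $\zeta_1,\dots,\zeta_d$ the *nodes*. Put

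$$G(z)=Q(z)\prod_{j=1}^d(z-\zeta_j),\qquad G_j(z)=\frac{G(z)}{z-\zeta_j},\qquad \nu_j=\|G_j\|^2,\qquad \mu_j=\frac1{\nu_j}.$$

By exactness of the quadrature, the $G_j$ form an orthogonal basis of $H$. This is a finite-dimensional form of Clark's construction [17].

Let $\mu$ and $\nu$ be the measures with masses $\mu_j$ and $\nu_j$ at $\zeta_j$. Define $T:\mathbb C^m\to L^2(\mu)$ by $(T\mathbf u)(\zeta_j)=[\mathbf u,G_j]$. Then $\|T\mathbf u\|_\mu=\|\mathbf P_S^\perp\mathbf u\|_2$, and by polarization

$$\langle T\mathbf u,T\mathbf u'\rangle_\mu=\langle\mathbf P_S^\perp\mathbf u,\mathbf P_S^\perp\mathbf u'\rangle. \tag{3.1}$$

If $z$ is not a node, then

$$T\varphi(z)=G(z)h_z,\qquad\text{where } h_z(\zeta)=\frac1{z-\zeta}. \tag{3.2}$$

Thus projected columns become Cauchy kernels. The selected set enters only through the measure $\mu$ and through scalar factors, which OLS ignores.

**Step 2: a correlation inequality.** For $w,g\in L^2(\mu)$ define

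$$\omega_w(z)=\frac{|\langle h_z,w\rangle_\mu|}{\|h_z\|_\mu},\qquad \|w\|_*=\sup_z\omega_w(z),\qquad \|g\|_{\mathcal A}=\sup_{\|w\|_*\le1}|\langle g,w\rangle_\mu|.$$

The function $\omega_w$ extends continuously to the nodes, with $\omega_w(\zeta_j)=\sqrt{\mu_j}\,|w(\zeta_j)|$. Therefore $\|\cdot\|_*$ and $\|\cdot\|_{\mathcal A}$ are norms, and

$$\|h_z\|_{\mathcal A}\le\|h_z\|_\mu,\qquad \|1\|_{\mathcal A}\le\|1\|_\mu,\qquad \|g\|_{\mathcal A}\le\sum_j|g(\zeta_j)|\sqrt{\mu_j}. \tag{3.3}$$

The middle inequality follows from the first because $zh_z\to1$ as $z\to\infty$.

The main estimate is Proposition D.1:

$$\|T\mathbf f\|_{\mathcal A}\lesssim K^{1/6}(K+\ell)^{1/3}\|T\mathbf f\|_\mu\qquad(\mathbf f\in\Sigma_K). \tag{3.4}$$

Let $\ell<k$, and let $\mathbf u$ be orthogonal to $\varphi(s)$ for all $s\in S$. For $z\notin S$ we have $\mathbf P_S^\perp\varphi(z)\neq0$, since any $m$ distinct Vandermonde columns are independent. By (3.1), (3.2) and continuity,

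$$\omega_{T\mathbf u}(z)=\frac{|\langle\varphi(z),\mathbf u\rangle|}{\|\mathbf P_S^\perp\varphi(z)\|_2}\qquad(z\notin S).$$

Every disc in Definition 2.1 contains a point of $Z\setminus S$. Hence Lemma C.1(ii) gives $\|T\mathbf u\|_*\lesssim\max_{Z\setminus S}\omega_{T\mathbf u}$. Together with (3.4), this yields

$$|\langle\mathbf f,\mathbf u\rangle|^2\le\Lambda_\ell\,\|\mathbf P_S^\perp\mathbf f\|_2^2\max_{z\in Z\setminus S}\frac{|\langle\varphi(z),\mathbf u\rangle|^2}{\|\mathbf P_S^\perp\varphi(z)\|_2^2},\qquad \Lambda_\ell=CK^{1/3}(K+\ell)^{2/3}. \tag{3.5}$$

**Step 3: iteration.** We treat the noise as in [3, 5, 6]. Take $S=S^\ell$, and put $\mathbf g=\mathbf P_S^\perp\mathbf f$ and $\Delta_\ell=\max\{\|\mathbf r^\ell\|_2^2-\|\mathbf v\|_2^2,\,0\}$. Suppose $\Delta_\ell>0$. Since $\mathbf r^\ell-\mathbf g=\mathbf P_S^\perp\mathbf v$, we have $\mathbf g\ne0$ and

$$\operatorname{Re}\langle\mathbf f,\mathbf r^\ell\rangle=\tfrac12\big(\|\mathbf g\|_2^2+\|\mathbf r^\ell\|_2^2-\|\mathbf P_S^\perp\mathbf v\|_2^2\big)\ge\|\mathbf g\|_2\sqrt{\Delta_\ell}.$$

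By (3.5) with $\mathbf u=\mathbf r^\ell$, the decrease in (2.1) is at least $\Delta_\ell/\Lambda_\ell$. Thus $\Delta_{\ell+1}\le e^{-1/\Lambda_\ell}\Delta_\ell$, and this also holds when $\Delta_\ell=0$. Finally,

$$\sum_{\ell=k_0}^{k-1}\frac1{\Lambda_\ell}\ge\frac1C\int_{k_0}^k\frac{dt}{K^{1/3}(K+t)^{2/3}}=\frac3C\Big[\big(1+\tfrac kK\big)^{1/3}-\big(1+\tfrac{k_0}K\big)^{1/3}\Big].$$

This proves (2.2). □

## 4. Conclusion

On Vandermonde matrices, OLS approximates every sum of $K$ exponentials to the noise level in $O(K\log^3(2/\varepsilon))$ iterations, with no RIP, incoherence or separation assumption. OMP can need polynomially many iterations in $1/\varepsilon$.

Two questions remain open. The best power of the logarithm lies between 1 and 3, and we do not determine it. Also, our proof uses candidate frequencies off the unit circle even for undamped signals, so it does not cover the oversampled Fourier matrix alone.

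## Appendix A

**Proof of Corollary 2.2.** Let $b\ge1$ be a large constant depending on $s$. For $b\le j\le k/2$, apply (2.2) between iterations $j$ and $2j$, with $K=\lceil j/b\rceil$. Since $j/K\ge b/2$, we can choose $b$ so that the exponential factor is at most $4^{-s}/2$. Taking the infimum over $\mathbf f\in\Sigma_K$, we find that $X_j=j^{2s}\|\mathbf r^j\|_2^2$ satisfies

$$X_{2j}\le(2b)^{2s}+X_j/2.$$

Also $X_j\le(2b)^{2s}$ for $j<2b$. Hence $X_j\le2(2b)^{2s}$ for all powers of two $j\le k$. Monotonicity of the residual finishes the proof. □

**Proof of Theorem 2.2.** Let $S=S^\ell$, and let $\widetilde{\mathbf P}$ be the projection onto the orthogonal complement of the vectors $\mathbf A\varphi(s)$, $s\in S$. By (2.3),

$$\|\widetilde{\mathbf P}\mathbf{Af}\|_2^2\ge(1-\delta)\|\mathbf P_S^\perp\mathbf f\|_2^2,\qquad 0<\|\widetilde{\mathbf P}\mathbf A\varphi(z)\|_2^2\le(1+\delta)\|\mathbf P_S^\perp\varphi(z)\|_2^2$$

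for $z\in Z\setminus S$. The vector $\mathbf u=\mathbf A^*\mathbf r^\ell$ is orthogonal to $\varphi(s)$ for $s\in S$. So (3.5) gives

$$|\langle\mathbf{Af},\mathbf r^\ell\rangle|^2\le\kappa\Lambda_\ell\|\widetilde{\mathbf P}\mathbf{Af}\|_2^2\max_{z\in Z\setminus S}\frac{|\langle\mathbf A\varphi(z),\mathbf r^\ell\rangle|^2}{\|\widetilde{\mathbf P}\mathbf A\varphi(z)\|_2^2}.$$

Step 3 of Section 3 now applies with $\kappa\Lambda_\ell$ in place of $\Lambda_\ell$, and gives $\|\mathbf r^k\|_2\le\|\mathbf v\|_2+\varepsilon\|\mathbf y\|_2$. Apply (2.3) to $\mathbf f-\mathbf{\Phi x}^k$, whose image under $\mathbf A$ is $\mathbf r^k-\mathbf v$. □

For $|b|,|\lambda|<1$ put $\beta(b,\lambda)=|\lambda-b|/|1-\bar b\lambda|$. If $|b-\lambda|\gtrsim1-|\lambda|$, then $\beta(b,\lambda)\gtrsim1$, and hence

$$\log\frac1{\beta(b,\lambda)}\lesssim1-\beta(b,\lambda)^2=\frac{(1-|\lambda|^2)(1-|b|^2)}{|1-\bar b\lambda|^2}. \tag{A.1}$$

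**Lemma A.1.** *Let $W\subset\mathbb C$ have at most $q$ points, where $q\ge1$. Let $|\lambda|<1$ and $m>3q^3/(1-|\lambda|)$. There is a polynomial $F$ of degree less than $m$, vanishing on $W$, with*

$$\|F\|\lesssim1,\qquad |F(\lambda)|\gtrsim\prod_{b\in W,\ |b|<1}\beta(b,\lambda).$$

*Proof.* Put $t=1-(1-|\lambda|)/(2q)$ and $N=\lceil2q^2/(1-|\lambda|)\rceil$, so that $t^N\le e^{-q}$ and $qN<m$. Let $b^*=\bar b$ if $|b|<1$, and $b^*=1/b$ otherwise. Take $F=\prod_{b\in W}p_b$, where

$$p_b(z)=\frac{z-b}{\max\{1,|b|\}}\cdot\frac{1-(tb^*z)^N}{1-tb^*z}.$$

For $|u|\le1$ we have $|1-tu|^2-t|1-u|^2=(1-t)(1-t|u|^2)\ge0$. On $\mathbb T$ the first factor of $p_b$ has modulus $|1-b^*z|$, so $|p_b|\le t^{-1/2}(1+e^{-q})$ there. This gives $\|F\|\lesssim1$.

Moreover, $|1-tb^*\lambda|\le(1+\frac1{2q})|1-b^*\lambda|$. Thus $|p_b(\lambda)|\ge(1-e^{-q})(1+\frac1{2q})^{-1}\beta_b$, where $\beta_b=\beta(b,\lambda)$ if $|b|<1$ and $\beta_b=1$ otherwise. Multiply these bounds. □

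**Proof of Theorem 2.3.** (i) Apply Lemma C.1 with $S=\emptyset$ and $w=T\mathbf r/\|T\mathbf r\|_*$, where $\mathbf r$ is a nonzero residual of OMP. The next selected point $s$ maximizes $\omega_w$ on $Z$, so $\omega_w(s)\gtrsim1$. Every earlier selection $s'$ has $\omega_w(s')=0$. Hence $|s-s'|\gtrsim\rho(s)$.

Since $1-|z|$ is 1-Lipschitz, there is an absolute $c_2\in(0,1]$ such that any two selected points in the unit disc satisfy

$$|s-s'|\ge c_2\max\{1-|s|,\,1-|s'|\}.$$

By comparing areas, the annulus $2^{-j-1}<1-|z|\le2^{-j}$ contains $O(2^j)$ selected points. There are at most $k$ in total, so

$$\sum_{s\text{ selected},\ |s|<1}(1-|s|)\lesssim\sum_{j\ge0}2^{-j}\min\{2^j,k\}\lesssim\log k. \tag{A.2}$$

Take $\lambda_0=c_2/8$. The disc $|z|<2\lambda_0$ contains at most one selected point. So one point $\lambda\in\{0,\lambda_0\}$ is at distance at least $\lambda_0/2$ from all selections.

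Let $W$ consist of the selections and the other point of $\{0,\lambda_0\}$. Lemma A.1 with $q=2k$, together with (A.1) and (A.2), gives $F$ with $\|F\|\lesssim1$ and $|F(\lambda)|\gtrsim k^{-C}$. The final residual $\mathbf r$ satisfies $[\mathbf r,F]=[\mathbf y,F]=F(\lambda)$. Since $\|\mathbf y\|_2\le3$ and $k\ge2$, the claim follows after increasing $C$.

(ii) Let $\lambda_1,\dots,\lambda_K$ be equally spaced on the circle $|z|=1-1/(2K)$. Put $\mathbf f=\sum_i\varphi(\lambda_i)$, so that $\|\mathbf f\|_2\lesssim K^{3/2}$.

The $\lambda_i$ are at least $2/K$ apart. Any disc in Definition 2.1 that comes within $1/(10K)$ of one of them has radius at least $c_0/(3K)$. Therefore a sufficiently fine grid in $|z|\le3$ remains $k$-dense after deleting all points within $c_0/(20K)$ of the $\lambda_i$. Call the resulting set $Z$.

Let $S$ be the support of $\mathbf u$, and put $W_i=S\cup\{\lambda_j:j\ne i\}$. For $|b|=1-t<1$,

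$$\sum_i\big(1-\beta(b,\lambda_i)^2\big)\lesssim\frac tK\sum_{j\ge1}\frac1{(t+j/K)^2}\lesssim1.$$

By (A.1) and averaging over $i$, some $i$ satisfies $\prod_{b\in W_i,\,|b|<1}\beta(b,\lambda_i)\ge e^{-Ck/K}$. Apply Lemma A.1 to $W_i$ and $\lambda_i$ with $q=2k$, and use $[\mathbf f-\mathbf{\Phi u},F]=F(\lambda_i)$. □

## Appendix B

Appendices B–D use the notation of Section 3, with an arbitrary set $S$ of size $\ell<m$. If $d=1$, then $\omega_w$ is constant, and Lemma C.1 and Proposition D.1 are immediate. We therefore assume $d\ge2$.

An *arc* may be the whole circle. A *gap* is an open arc between consecutive nodes. Distances on $\mathbb T$ are measured by normalized arc length. For an arc $I$, let $N(I)$ be the number of nodes in $I$, and put

$$\sigma(I)=\int_I|G|^2,\qquad \mathcal P(I)=\sum_j\frac{\mu_j}{(|I|+\operatorname{dist}(\zeta_j,I))^2}.$$

The first lemma is a Poisson $A_2$ condition, of the kind familiar from two-weight inequalities for model spaces [18].

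**Lemma B.1.** *Every arc $I$ satisfies $\sigma(I)\mathcal P(I)\lesssim1$.*

*Proof.* If $|z|<1$ or $z$ is a node, then $h_z\in L^2(\sigma)$ and

$$\mathcal H(z)=\int\frac{\zeta+z}{\zeta-z}\,d\sigma(\zeta)$$

converges absolutely. For any two such points, direct calculation gives

$$\mathcal H(z)+\overline{\mathcal H(z')}=2(1-z\overline{z'})\langle h_z,h_{z'}\rangle_\sigma.$$

The functions $\sqrt{\mu_j}\,h_{\zeta_j}$ are orthonormal in $L^2(\sigma)$. So the right side vanishes whenever $z$ and $z'$ are nodes, equal or not. Hence $\mathcal H$ takes a single, purely imaginary value on the nodes. For $|z|<1$ it follows that

$$|\langle h_z,h_{\zeta_j}\rangle_\sigma|\ge\frac{\operatorname{Re}\mathcal H(z)}{2|z-\zeta_j|}=\frac{(1-|z|^2)\|h_z\|_\sigma^2}{2|z-\zeta_j|}.$$

Bessel's inequality now gives $(1-|z|^2)^2\|h_z\|_\sigma^2\|h_z\|_\mu^2\le4$. Take $z$ to be $1-|I|/2$ times the midpoint of $I$. Then $\|h_z\|_\sigma^2\gtrsim\sigma(I)/|I|^2$ and $\|h_z\|_\mu^2\gtrsim\mathcal P(I)$, which proves the lemma. □

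**Lemma B.2.** *If $N(I)\ge2$, then $\nu(I)\mathcal P(I)\lesssim m^2$. Consequently,*

$$N(I)^2\le\mu(I)\nu(I)\lesssim(m|I|)^2,\qquad |I|^2\mathcal P(I)\lesssim\Big(\frac{m|I|}{N(I)}\Big)^2\mu(I). \tag{B.1}$$

*In particular, distinct nodes are at distance $\gtrsim1/m$.*

*Proof.* Let $J$ be a gap with endpoints $\zeta_1,\zeta_2$, and put $\Delta=|\zeta_1-\zeta_2|$. The polynomial

$$F(z)=\frac{G(z)}{(z-\zeta_1)(z-\zeta_2)}=\frac{G_1(z)-G_2(z)}{\zeta_1-\zeta_2}$$

has $\|F\|^2=(\nu_1+\nu_2)/\Delta^2$.

After a rotation, $J=\{e^{i\theta}:|\theta|<\theta_0\}$. The function $p(e^{i\theta})=2(\cos\theta-\cos\theta_0)$ is positive exactly on $J$. It equals $(\zeta-\zeta_2)\overline{(\zeta-\zeta_1)}$ times a constant of modulus one. Orthogonality of $G_1$ and $G_2$ therefore gives $\int_{\mathbb T}|F|^2p=0$.

Since $|F|^2\le m\|F\|^2$ on $\mathbb T$, the points within distance $1/(8m)$ of $\zeta_1$ or $\zeta_2$ carry at most half of $\|F\|^2$. At all other points, $|p|=|\zeta-\zeta_1||\zeta-\zeta_2|\ge\Delta/(4m)$. Thus

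$$\int_J|F|^2p=\frac12\int_{\mathbb T}|F|^2|p|\ge\frac{\Delta\|F\|^2}{16m}.$$

By the Cauchy–Schwarz inequality,

$$\sigma(J)=\int_J|F|^2p^2\ge\frac{\Delta^2\|F\|^2}{256m^2}=\frac{\nu_1+\nu_2}{256m^2}.$$

Every node in $I$ is an endpoint of a gap contained in $I$. Hence $\nu(I)\lesssim m^2\sigma(I)$, and Lemma B.1 gives the first claim. The bounds (B.1) follow from $\mu_j\nu_j=1$, the Cauchy–Schwarz inequality and $\mu(I)\le|I|^2\mathcal P(I)$. □

**Lemma B.3.** *There is an absolute constant $C_1$ such that the union $B$ of all gaps longer than $C_1/m$ satisfies $|B|\le4\ell/m$.*

*Proof.* On $\mathbb T$ put

$$D(\zeta)=\sum_j\mu_j|G_j(\zeta)|^2=\|\mathbf P_S^\perp\varphi(\zeta)\|_2^2.$$

Then $D\le m$ and $\int_{\mathbb T}(m-D)=m-d=\ell$. On the middle half $J'$ of a gap $J$ we have $D\lesssim|G|^2\mathcal P(J)$. Lemma B.1 gives $\int_{J'}D\le C$. If $m|J|>C_1:=4C$, it follows that $\int_{J'}(m-D)\ge m|J|/4$. Sum over these gaps. □

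Call an arc $J$ *regular* if $m|J|\ge8C_1$ and $|I\cap B|\le|I|/2$ for every arc $I\supset J$. Any arc containing a regular arc is regular. By Lemma B.3 and the weak type inequality for the Hardy–Littlewood maximal function,

$$\text{the irregular arcs with }m|J|\ge8C_1\text{ lie in a set of measure }\lesssim\ell/m. \tag{B.2}$$

**Lemma B.4.** *There are absolute constants $M\ge2$ and $0<\gamma\le1$ such that, for regular arcs $I\subset I'$ and $t=|I'|/|I|$,*

$$t^\gamma\lesssim\frac{\mu(I')}{\mu(I)}\lesssim t^{2-\gamma}.$$

*If $t\ge M$, then also $\mu(I'\setminus I)\gtrsim\mu(I')$.*

*Proof.* An arc $I$ meets at most $N(I)+1$ gaps. If it is regular, then

$$|I|/2\le|I\setminus B|\le(N(I)+1)C_1/m,$$

and so $N(I)\ge m|I|/(4C_1)\ge2$. By (B.1), regular arcs satisfy

$$N(I)\asymp m|I|,\qquad \mu(I)\nu(I)\asymp(m|I|)^2.$$

For a sufficiently large $M$ and $t\ge M$, we get $N(I'\setminus I)\gtrsim m|I'|$. Therefore

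$$\mu(I'\setminus I)\,\nu(I'\setminus I)\ge N(I'\setminus I)^2\gtrsim\mu(I')\nu(I').$$

Thus $I'\setminus I$ carries a fixed fraction of both $\mu(I')$ and $\nu(I')$. Iterating along nested arcs with length ratio $M$ gives $\mu(I')/\mu(I)\gtrsim t^\gamma$ and $\nu(I')/\nu(I)\gtrsim t^\gamma$ for all $t\ge1$. The product of these two ratios is comparable to $t^2$, which gives the upper bound. □

## Appendix C

**Lemma C.1.** *There is an absolute constant $c_0\in(0,1/10]$ such that the following hold whenever $\|w\|_*=1$.*

*(i) For all $z_0,z\in\mathbb C$, we have $\omega_w(z_0)\lesssim\omega_w(z)+|z-z_0|/\rho(z_0)$.*

*(ii) For some $|z_0|\le2$, we have $\omega_w\gtrsim1$ throughout the disc $|z-z_0|\le c_0\rho(z_0)$.*

*Proof.* (i) By Lemma B.2, we can fix an absolute $c_1<1/2$ with $|\zeta_i-\zeta_j|\ge6c_1/m$ for $i\ne j$. Let $\mathcal U$ be the disc $|z-z_0|<c_1\rho(z_0)$. The claim is trivial for $z\notin\mathcal U$. We construct a scalar multiple $\tilde h_z$ of $h_z$ that is analytic in $\mathcal U$ and satisfies $\|\tilde h_z\|_\mu\asymp\|\tilde h_{z_0}\|_\mu$ there.

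If no node is within $2c_1\rho(z_0)$ of $z_0$, take $\tilde h_z=h_z$.

Otherwise let $\zeta_j$ be such a node. Then $\rho(z_0)=1/m$, and we take $\tilde h_z=(z-\zeta_j)h_z$. Let $I$ be a shortest closed arc from $\zeta_j$ to another node. For $z\in\mathcal U$ and $i\ne j$,

$$|z-\zeta_i|\ge\tfrac12|\zeta_j-\zeta_i|\gtrsim|I|+\operatorname{dist}(\zeta_i,I).$$

Lemma B.2 now gives

$$\mu_j\le\|\tilde h_z\|_\mu^2\lesssim\mu_j+m^{-2}\mathcal P(I)\lesssim\mu_j+1/\nu(I)\le2\mu_j.$$

In both cases $F(z)=\langle\tilde h_z,w\rangle_\mu/\|\tilde h_{z_0}\|_\mu$ is analytic in $\mathcal U$, and $|F|\asymp\omega_w\le1$. The Schwarz lemma gives $|F(z)-F(z_0)|\lesssim|z-z_0|/\rho(z_0)$, which proves (i).

(ii) For $|z|\ge2$ we have $\frac23\|1\|_\mu\le\|zh_z\|_\mu\le2\|1\|_\mu$. The function $\langle zh_z,w\rangle_\mu$ is analytic there, including at infinity. By the maximum principle, $\omega_w(z_0)\ge1/3$ for some $|z_0|\le2$. Apply (i) and choose $c_0$ small enough. □

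**Lemma C.2.** *Let $\psi:\mathbb T\to[0,1]$ be supported in an arc $J$ with $|J|\le1/2$, and have Lipschitz constant at most $2/|J|$. Then*

$$\|\psi\|_{\mathcal A}\lesssim(1+m|J|)^{1/3}\sqrt{\mu(J)}.$$

*If $J$ is regular, then $\|\psi\|_{\mathcal A}\lesssim\sqrt{\mu(J)}$.*

*Proof.* By (3.3), $\|\psi\|_{\mathcal A}\le\sqrt{N(J)\mu(J)}$. This settles the case $N(J)\le1$.

For a second bound, extend $\psi$ to the plane by

$$\Psi(r\zeta)=\psi(\zeta)\max\{1-2|1-r|/|J|,\ 0\}.$$

This Lipschitz function is supported in $V=\{r\zeta:\zeta\in J,\ |1-r|\le|J|/2\}$, and $|\nabla\Psi|\lesssim1/|J|$. The Cauchy–Pompeiu formula gives

$$\psi=-\frac1\pi\int_V\bar\partial\Psi(z)\,h_z\,dA(z),$$

where $dA$ is area measure. Put $t(z)=|1-|z||$. For $\zeta\in\mathbb T$,

$$\int_Vt^{-1/2}\,dA\lesssim|J|^{3/2},\qquad \int_V\frac{t^{1/2}}{|z-\zeta|^2}\,dA\lesssim\frac{|J|^{5/2}}{(|J|+\operatorname{dist}(\zeta,J))^2}.$$

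For the second estimate, use $t\le|z-\zeta|$ when $\operatorname{dist}(\zeta,J)\le|J|$, and $|z-\zeta|\gtrsim\operatorname{dist}(\zeta,J)$ otherwise. By (3.3) and the Cauchy–Schwarz inequality,

$$\|\psi\|_{\mathcal A}\lesssim\frac1{|J|}\int_V\|h_z\|_\mu\,dA\lesssim|J|\sqrt{\mathcal P(J)}.$$

For $N(J)\ge2$, the two bounds and (B.1) give

$$\|\psi\|_{\mathcal A}\lesssim\min\Big\{\sqrt{N(J)},\ \frac{m|J|}{N(J)}\Big\}\sqrt{\mu(J)}.$$

The minimum is at most $(m|J|)^{1/3}$, and it is $O(1)$ when $J$ is regular. □

## Appendix D

**Proposition D.1.** *For every $S\subset\mathbb C$ with $|S|=\ell<m$ and every $\mathbf f\in\Sigma_K$,*

$$\|T\mathbf f\|_{\mathcal A}\lesssim K^{1/6}(K+\ell)^{1/3}\|T\mathbf f\|_\mu.$$

For $\ell=0$, this is a finite-length analogue of a case of Pekarskii's Bernstein inequality for rational functions in the Hardy space [19]. Here the estimate must hold for all the measures $\mu$ produced by projection, which can be highly irregular. The comparison of trace and Frobenius norms in Lemma D.2 is borrowed from the theory of finite-rank Hankel operators [20].

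In the next two lemmas, $R\not\equiv0$ is a rational function of degree at most $2K$. It has no poles on $\mathbb T$, is real on $\mathbb T$, and vanishes at some point of $\mathbb T$. Put $g=\max\{R,0\}$ on $\mathbb T$.

For $p\ge1$, let $\mathcal D_p$ be the family of closed arcs of length $2^{1-p}$ centered at the $2^p$-th roots of unity. Write $3J$ for the concentric arc of length $\min\{3|J|,1\}$, and set

$$\eta_J=1-\frac{\min_{3J}g}{\max_{3J}g},$$

with $\eta_J=0$ if $g$ vanishes identically on $3J$. Then

$$g(\zeta)-\min_{3J}g\le\eta_J\,g(\zeta)\qquad(\zeta\in3J). \tag{D.1}$$

**Lemma D.1.** *For every $p$, we have $\sum_{J\in\mathcal D_p}\eta_J^2\lesssim K$.*

*Proof.* Let $U$ be the derivative of $\log|R|$ with respect to arc length. On $\mathbb T$, the function $\log|R|$ is a constant plus at most $4K$ terms $\pm\log|1-b\zeta|$ with $|b|\le1$. Hence

$$U=\pi\operatorname{Im}(H_1-H_2),$$

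where each $H_i$ is a sum of at most $2K$ functions $(1+b\zeta)/(1-b\zeta)$.

We use Kolmogorov's argument. For $\lambda>0$, the function $\operatorname{Re}\big(H_i/(H_i+\lambda)\big)$ is bounded, nonnegative and harmonic in the unit disc. It is at least $1/2$ where $|H_i|\ge\lambda$, and at most $2K/\lambda$ at the origin. The mean value property therefore gives

$$|\{|U|>\lambda\}|\lesssim K/\lambda.$$

This set has $O(K)$ components, since $U=2\pi i\zeta R'/R$ is rational of degree $O(K)$.

Suppose $\eta_J>t$, where $0<t<1$. Then $3J$ either contains a zero of $R$ or meets $\{|U|>t/(3|J|)\}$. There are $O(K/t)$ such arcs in $\mathcal D_p$. Integrating this count against $2t\,dt$ over $(0,1)$ proves the lemma. □

**Lemma D.2.** *For $s>0$, let $\mathcal E(s)$ be the family of components of $\{g>s\}$ that are regular arcs. Then*

$$\int_0^\infty\sum_{E\in\mathcal E(s)}\sqrt{\mu(E)}\,ds\lesssim\sqrt K\,\|g\|_\mu.$$

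*Proof.* **Step 1: chains.** Let $\Pi$ be the set of local maximum points of $R$ on $\mathbb T$, so that $|\Pi|\lesssim K$. The components of the sets $\{g>s\}$, $s>0$, are proper open arcs. Each meets $\Pi$, and any two are nested or disjoint. Hence there are at most $2|\Pi|$ distinct sets $E\cap\Pi$. Group the regular components according to $E\cap\Pi$. This gives $O(K)$ nested families, which we call *chains*.

If $E\subsetneq E'$ belong to one chain, then $E'\setminus E$ contains no local maximum. So $g$ is strictly monotone on each of its two arcs. It follows that the levels $s$ of a chain form an interval, on which the length of the component is continuous and strictly decreasing. By monotone convergence, it suffices to prove the bound with each chain restricted to an arbitrary compact interval of levels of positive length.

In each restricted chain, choose components $E_0\subset\dots\subset E_q$ at levels $s_0>\dots>s_q$, starting at the top level and ending at the bottom level, so that

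$$|E_i|=M|E_{i-1}|\quad(1\le i<q),\qquad |E_q|\le M|E_{q-1}|.$$

Here $M$ is the constant of Lemma B.4, which gives $\mu(E_i)\asymp\mu(E_{i-1})$. The integral is therefore at most a constant times the sum, over all chains and all $1\le i\le q$, of

$$b_i=(s_{i-1}-s_i)\sqrt{\mu(E_{i-1})}.$$

Fix $\zeta\in\mathbb T$. If $\zeta\in E_{i-1}$ and $s_i<s<s_{i-1}$, then the component of $\{g>s\}$ containing $\zeta$ belongs to the chain of $E_{i-1}$. So these intervals of levels, taken over all chains and indices with $\zeta\in E_{i-1}$, are disjoint subsets of $(0,g(\zeta))$. Summing their squared lengths and integrating against $\mu$ gives

$$\sum_{\text{chains}}\sum_ib_i^2\le\|g\|_\mu^2. \tag{D.2}$$

By the Cauchy–Schwarz inequality, the $O(K)$ terms with $i\in\{1,q-1,q\}$ contribute $O(\sqrt K\|g\|_\mu)$. It remains to treat $2\le i\le q-2$.

**Step 2: sample points.** For $1\le i<q$ put $Y_i=E_i\setminus E_{i-1}$. On $Y_i$ we have $s_i<g\le s_{i-1}$. These sets are pairwise disjoint, even across chains. Indeed, a point $\zeta\in Y_i$ determines its chain through the component of $\{g>s\}$ containing $\zeta$, for $s$ slightly below $g(\zeta)$.

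Let $I_i$ be the longer of the two arcs of $Y_i$, so that $|I_i|\ge|E_i|/4$. Let $\xi_i$ be its midpoint, and put $W_i=|E_i|\sqrt{\mu(E_i)}$. Greek indices below run over all pairs consisting of a chain and an index $1\le i<q$.

Lemma B.4 gives $\mu(Y_i)\gtrsim\mu(E_i)$. Since $g(\xi_i)\le(s_{i-1}-s_i)+s_i$, we obtain

$$g(\xi_i)^2\mu(E_i)\lesssim b_i^2+\int_{Y_i}g^2\,d\mu.$$

With (D.2), this yields

$$\sum_\alpha g(\xi_\alpha)^2\mu(E_\alpha)\lesssim\|g\|_\mu^2. \tag{D.3}$$

Since the arcs $I_\alpha$ are disjoint, $\operatorname{dist}(\xi_\alpha,\xi_\beta)\ge(|E_\alpha|+|E_\beta|)/8$ for $\alpha\neq\beta$. Fix $\alpha$ and $j\ge0$, and consider those $\beta$ with

$$2^{j-3}|E_\alpha|\le\operatorname{dist}(\xi_\alpha,\xi_\beta)<2^{j-2}|E_\alpha|.$$

These $E_\beta$ lie, together with $E_\alpha$, in an arc of length $O(2^j|E_\alpha|)$. By Lemma B.4, each satisfies $\mu(E_\beta)\lesssim2^{j(2-\gamma)}\mu(E_\alpha)$. By disjointness of the $I_\beta$, their lengths sum to $O(2^j|E_\alpha|)$. Consequently,

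$$\sum_{\beta\ne\alpha}\frac{W_\alpha W_\beta}{|\xi_\alpha-\xi_\beta|^2}\lesssim\mu(E_\alpha)\sum_{j\ge0}2^{-j\gamma/2}\lesssim\mu(E_\alpha). \tag{D.4}$$

**Step 3: a matrix of low rank.** Fix a residue class modulo 3. For every chain and every $2\le i\le q-2$ in this class, take $\xi_{i-1}$ as a row point and $\xi_{i+1}$ as the corresponding column point. No row point is a column point. Form the square weighted Loewner matrix

$$\mathbf L_{\alpha\beta}=\sqrt{W_\alpha W_\beta}\;\frac{R(\xi_\alpha)-R(\xi_\beta)}{\xi_\alpha-\xi_\beta}.$$

Write $R=P_1/P_2$ with coprime polynomials of degree at most $2K$. The expression

$$\frac{P_1(\xi)P_2(\xi')-P_1(\xi')P_2(\xi)}{\xi-\xi'}$$

is a polynomial of degree less than $2K$ in $\xi$. Hence $\operatorname{rank}\mathbf L\le2K$. Since $R=g$ at the sample points, (D.3) and (D.4) give $\|\mathbf L\|_F\lesssim\|g\|_\mu$.

The diagonal entry belonging to $i$ has modulus $\gtrsim b_i$, because

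$$R(\xi_{i-1})-R(\xi_{i+1})\ge s_{i-1}-s_i,\qquad |\xi_{i-1}-\xi_{i+1}|\lesssim|E_{i-1}|,\qquad W_{i+1}\ge W_{i-1}.$$

The sum of the moduli of the diagonal entries is at most the trace norm of $\mathbf L$. This is at most $\sqrt{2K}\,\|\mathbf L\|_F\lesssim\sqrt K\|g\|_\mu$. Summing over the three residue classes completes the proof. □

**Proof of Proposition D.1.** By continuity, we may assume that no frequency of $\mathbf f$ lies on $\mathbb T$. By (3.2), $T\mathbf f$ is then the restriction to the nodes of a rational function of degree at most $K$ with no poles on $\mathbb T$. On $\mathbb T$, its real and imaginary parts agree with rational functions of degree at most $2K$. We treat them separately.

Let $R$ be one of them. Subtract its value at a node where $|R|$ is smallest. By (3.3), this constant has $\mathcal A$-norm at most $\|R\|_\mu$, and the subtraction at most doubles $\|R\|_\mu$. So we may assume that $R$ vanishes somewhere on $\mathbb T$ and that $R\not\equiv0$. Considering both $R$ and $-R$, it suffices to prove

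$$\|g\|_{\mathcal A}\lesssim K^{1/6}(K+\ell)^{1/3}\|g\|_\mu,\qquad g=\max\{R,0\}. \tag{D.5}$$

**Decomposition.** For $J\in\mathcal D_p$, let $\psi_J$ be the hat function that is supported on $J$, equals one at its center, and is linear in arc length on each half. Put

$$g_p=\sum_{J\in\mathcal D_p}\big(\min_Jg\big)\psi_J.$$

Then $g_1=0$, since $g$ vanishes somewhere. For $p\ge2$, the value of $g_{p-1}$ at the center of $J\in\mathcal D_p$ is an average of one or two numbers $\min_{J'}g$ with $J\subset J'\subset3J$. Hence

$$g_p-g_{p-1}=\sum_{J\in\mathcal D_p}a_J\psi_J,\qquad 0\le a_J\le\min_Jg-\min_{3J}g\le\eta_J\min_Jg. \tag{D.6}$$

Let $p_0$ be the least integer $p\ge2$ with $2^p\ge m$. Then

$$g=(g-g_{p_0})+\sum_{p=2}^{p_0}\sum_{J\in\mathcal D_p}a_J\psi_J.$$

We estimate the remainder, the irregular arcs and the regular arcs in turn.

**The remainder.** Assign each node $\zeta_j$ to an arc $J(j)\in\mathcal D_{p_0}$ containing it. The value $g_{p_0}(\zeta_j)$ lies between $\min_{3J(j)}g$ and $g(\zeta_j)$. By Lemma B.2, each arc receives $O(1)$ nodes. So (3.3), (D.1) and Lemma D.1 give

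$$\|g-g_{p_0}\|_{\mathcal A}\le\sum_j\eta_{J(j)}\,g(\zeta_j)\sqrt{\mu_j}\lesssim\sqrt K\,\|g\|_\mu. \tag{D.7}$$

**Irregular arcs.** Put $L_p=2^{1-p}m$, so that $L_p\ge1$ for $p\le p_0$. If $L_p\ge8C_1$, then by (B.2) the family $\mathcal D_p$ has $O(\ell/L_p)$ irregular arcs. Together with Lemma D.1 and $\eta_J\le1$, this shows that for every $p\le p_0$,

$$\sum_{J\in\mathcal D_p\text{ irregular}}\eta_J^2\lesssim\min\Big\{K,\ \frac{K+\ell}{L_p}\Big\}.$$

Also $\sum_{J\in\mathcal D_p}(\min_Jg)^2\mu(J)\le3\|g\|_\mu^2$. By (D.6), Lemma C.2 and the Cauchy–Schwarz inequality,

$$\sum_{J\text{ irregular}}a_J\|\psi_J\|_{\mathcal A}\lesssim\|g\|_\mu\sum_pL_p^{1/3}\min\Big\{K,\frac{K+\ell}{L_p}\Big\}^{1/2}\lesssim\sqrt K\Big(\frac{K+\ell}K\Big)^{1/3}\|g\|_\mu. \tag{D.8}$$

The last sum consists of two geometric series, split at $L_p=(K+\ell)/K$.

**Regular arcs.** By (D.6), $a_J$ is at most the measure of the set of levels $s>0$ for which $J\subset\{g>s\}$ but $3J\not\subset\{g>s\}$. At such a level, a regular $J$ lies in some $E\in\mathcal E(s)$, and $3J$ contains an endpoint of $E$.

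For a fixed $E$, each $\mathcal D_p$ contains $O(1)$ such arcs. By Lemma B.4 they satisfy $\sqrt{\mu(J)}\lesssim(|J|/|E|)^{\gamma/2}\sqrt{\mu(E)}$. So the sum of $\sqrt{\mu(J)}$ over all of them is $O(\sqrt{\mu(E)})$. Lemmas C.2 and D.2 now give

$$\sum_{J\text{ regular}}a_J\|\psi_J\|_{\mathcal A}\lesssim\int_0^\infty\sum_{E\in\mathcal E(s)}\sqrt{\mu(E)}\,ds\lesssim\sqrt K\,\|g\|_\mu. \tag{D.9}$$

Adding (D.7), (D.8) and (D.9) proves (D.5). □
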